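# Alpha-Beta Search under Stochastic Delayed Feedback: Linear Speedup on Every Uniform Game Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpha-beta pruning uses the outcomes of earlier leaf evaluations to choose the next one, so a parallel version must choose while those outcomes are pending. Karp and Zhang obtained a speedup linear in the number of workers on every uniform Boolean tree. For general leaf values, their journal analysis covers only best-ordered trees. We settle the general case using a rule that resembles censored feedback in Bayesian optimization: give the pending move the worst possible value, then choose optimistically. On every uniform real-valued tree of depth $n$, our algorithm achieves linear speedup with $n+1$ workers, even under stochastic delays. The usual depth-first parallelization can be limited to constant speedup. We also obtain linear speedup with polynomially many workers for integer values of up to exponential length, and asymptotically perfect speedup on wide trees.

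## 1. Introduction

Alpha-beta pruning (Knuth and Moore, 1975) is the standard method for computing the value of a game tree. It saves work because each evaluation narrows the range of values that can still matter. A worker that starts before earlier evaluations return does not know this range, and may spend its time on leaves that alpha-beta would skip. This leads to the following question:

***Can $p$ workers evaluate every uniform game tree $\Omega(p)$ times faster than sequential alpha-beta evaluates the same tree?***

The comparison must be made instance by instance. On the worst trees alpha-beta reads every leaf, and parallelization is trivial. Game programs order their moves so that most leaves are pruned, and a parallel algorithm should keep that saving.

The closest result is due to Karp and Zhang (1998), with an analysis by Harting. They answer the question for Boolean (AND/OR) trees when $p$ is polynomial in the depth $n$. Their conference paper (1989) also announced linear speedup for a parallel alpha-beta rule with about $n$ workers. The journal version, however, analyzes parallel alpha-beta only on best-ordered trees. To our knowledge, the general case has remained open. Running the Boolean algorithm separately for each bit of the answer loses a factor equal to the number of bits. That number is $\Omega(n)$ when the leaves are distinct, which cancels the gain from $n$ workers.

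Our selection rule resembles the censored feedback of Verma, Dai and Low (2022). Their Bayesian optimization algorithm replaces pending observations by the minimum function value and then maximizes an upper bound. We apply a similar rule at every node of the current search path, from the viewpoint of the player to move. The resulting query is one that alpha-beta also makes, unless the pending move leaves no relevant alternative. Our contributions are:

- We give two censoring algorithms and bound their running times on trees of any shape under stochastic delays (Section 3).
- We prove linear speedup with $n+1$ workers on **every uniform tree with real values**. For integer values of up to exponential length, any polynomial number of workers can be used. We also give a counterexample to the depth-first rule (Section 4).
- For wide trees, we prove speedup $(1-o(1))p$ with almost as many workers as alpha-beta has evaluations (Section 5).

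## 2. Problem Setting

A game tree is a known ordered tree of depth at most $n\ge1$. Each internal node belongs to MAX or MIN and has at most $b\ge2$ children. The leaves carry unknown real values. Let $f(v)$ be the minimax value of node $v$, and let $V$ be that of the root. The tree is *uniform* if all internal nodes have $b$ children, all leaves have depth $n$, and the players alternate.

Consider the left siblings of the nodes on the path from the root to $v$, including $v$. Let $A(v)$ be the largest value among those with a MAX parent, and $B(v)$ the smallest among those with a MIN parent. Here $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Sequential alpha-beta evaluates exactly the leaves in
$$S=\{\ell:A(\ell)<B(\ell)\}$$
(Baudet, 1978). Write $W=|S|$. Uniform trees satisfy $W\ge b^{n/2}$ (Knuth and Moore, 1975).

A parallel algorithm works in rounds of length $m$. In each round it launches evaluations of at most $p$ unobserved leaves. Evaluations that have not returned by the end of the round are dropped and may be launched again. We assume that, given the past, each launched evaluation returns in time with probability at least $\rho_m>0$.

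Let $T$ be the number of rounds used to determine $V$. As in Karp and Zhang's leaf-evaluation model, other computation is free. Their synchronous setting is the case $\rho_m=1$, where the *speedup* is $W/T$.

## 3. Alpha-Beta under Stochastic Delayed Feedback

### 3.1 Bounding Node Values

Let $L(v)$ and $U(v)$ be the minimax values of $v$ when all unobserved leaves are set to $-\infty$ and $+\infty$, respectively. Then $L\le f\le U$, and new observations only tighten these bounds.

**Censored feedback.** A move is pending while a worker searches below it. To *censor* it is to give it the worst value for the player making it: $-\infty$ for MAX and $+\infty$ for MIN. Censoring guides the choice of other queries and never alters a stored observation.

**Threshold tests.** A *cut* $\theta$ is a condition "$\ge x$" or "$>x$". A node is *high* if its value satisfies the cut, and *low* otherwise. A child *wins* if it is high under a MAX parent or low under a MIN parent.

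Let $S_\theta(v)$ be the set of leaves reached from $v$ without moving to a child that has a winning left sibling. At the root, write $S_\theta$. Along the path to a leaf of $S_\theta$, left siblings are low under MAX and high under MIN. Hence $S_\theta\subseteq S$.

Call $v$ *complete* if all of $S_\theta(v)$ has been observed. An internal node is complete exactly when its children up to the first winning one are complete, or all its children if none wins. The algorithm can therefore recognize complete nodes and tell whether they are high.

### 3.2 Algorithms

**Optimistic algorithm.** The first algorithm follows one main path and starts at most one additional query at each node on it.

> **Censored-AB.** While $L(\mathrm{root})<U(\mathrm{root})$, perform the following round.
>
> 1. Set $u=\mathrm{root}$ and $(\alpha,\beta)=(L(u),U(u))$.
> 2. While $u$ is internal, proceed as follows if it belongs to MAX.
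>    - Let $c$ be the first child with $U(c)>\alpha$.
>    - Censor $c$, and compute $\tau=\min\{\beta,\max_{c'\ne c}U(c')\}$ over the other children.
>    - If $\tau>\alpha$, take the first child $c'\ne c$ with $U(c')\ge\tau$. Descend from $c'$, choosing the first child with $U\ge\tau$ at MAX nodes and the first with $L<\tau$ at MIN nodes. Launch the leaf reached.
>    - Set $\beta=\min\{\beta,U(c)\}$ and $u=c$.
>
>    If $u$ belongs to MIN, apply the same step with values negated and players exchanged.
> 3. Launch the leaf $u$.

**Threshold algorithm.** The second algorithm allows $w$ censored moves along a path. A child of an incomplete node is *live* if it is incomplete and has no complete winning left sibling. For a node reached from the root through live children, its *count* is the total number of live left siblings along that path. These are the moves that must be censored to reach it.

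> **Censored-Test$(w)$.** To test a cut, launch all leaves of count at most $w$ in each round until the root is complete. Keep all observations between tests. Find $V$ by one of two searches.
>
> - *Integer values:* use doubling and bisection.
> - *Real values:* work in phases. In each phase, binary-search for $V$ among $0$ and the values observed before the phase. Compare $V$ with $x$ by testing both "$\ge x$" and "$>x$". Stop at equality.

A single test is essentially Karp and Zhang's Boolean algorithm, equipped with memory. A launched leaf is determined by at most $n$ nonnegative ranks whose sum is at most $w$, so $\binom{n+w}{w}$ workers suffice.

### 3.3 Running-Time Analysis

For $1\le q\le n$, define
$$N_q=\sum_{j=0}^{q-1}\binom nj(b-1)^j .$$
All proofs are in the Appendix.

**Theorem 1 (Censored-AB).** *On every game tree, Censored-AB uses at most $n+1$ workers and satisfies, for every $q$,*
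$$\mathbb E T\le\frac1{\rho_m}\left(\frac{W}{q+1}+N_q\right).$$

**Theorem 2 (Censored-Test).** *Let $w\ge1$. If Censored-Test$(w)$ makes at most $J$ tests, then for every $q$,*
$$\mathbb E T\le\frac1{\rho_m}\left(\frac{2W}{q^w}+J\,N_q^{w+1}\,(wbn^{2w})^w\right).$$
*The integer search has $J=O(\log(|V|+2))$. On uniform trees, the real search has $J=O(b^{\lceil n/2\rceil}n\log b)$.*

The number of tests multiplies only the second term. This removes the loss incurred by solving a separate Boolean problem for each bit.

**Choice of $m$.** For independent, identically distributed delays of mean $\mu$, sequential alpha-beta takes expected time $\mu W$. Setting $m=2\mu$ gives $m/\rho_m\le4\mu$ by Markov's inequality. Propositions 1 and 2 below therefore also give linear speedup in expected elapsed time.

**Leaf-dependent delays.** Both theorems use only the lower bound $\rho_m$. Delays may depend on the leaf and its value, and may be correlated within a round.

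**Limitations.** The model ignores communication and bookkeeping. It is most appropriate when leaf evaluations dominate the cost.

## 4. Linear Speedup for Synchronous Alpha-Beta

We now specialize to uniform trees with $\rho_m=1$. For general $\rho_m$, Propositions 1 and 2 hold with $\rho_m\mathbb ET$ in place of $T$.

**Proposition 1.** *On every uniform tree with real values, Censored-AB satisfies*
$$T\le \frac{12W}{n}+W^{0.84}.$$
*Consequently, any $p\le n+1$ workers achieve speedup $\Omega(p)$, with an absolute constant.*

**Proposition 2.** *Fix $w\ge1$ and $\varepsilon>0$. For all sufficiently large $n$, every $b$ and every $p\le n^w$, Censored-Test$(w)$ can be run on $p$ workers in $O(W/p)$ rounds in either of these cases:*

1. *the values are integers and $\log_2(|V|+2)\le b^{n/4}$;*
2. *the values are arbitrary reals and $W\ge b^{(1/2+\varepsilon)n}$.*

*The constant and the required depth depend only on $w$ and $\varepsilon$.*

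It is natural to let the additional workers run ordinary depth-first alpha-beta instead of choosing optimistically. The following is our formulation of Karp and Zhang's width-one rule, which does this.

**Depth-first rule.** Maintain a pruned tree. A node is *finished* when all its remaining leaves are observed. Its *score* is then its minimax value in the pruned tree. For unfinished $v$, let $a(v)$ be the largest score of a finished child of a MAX node strictly above $v$. Let $a'(v)$ be the smallest such score under a MIN node strictly above $v$.

Between rounds, repeatedly delete a topmost unfinished node with $a\ge a'$, together with its subtree. In each round, evaluate every unobserved leaf whose root path has at most one unfinished left sibling in total. Stop when the root is finished.

**Proposition 3.** *For every $n\ge20$, there is a uniform ternary tree of depth $n$ on which the depth-first rule has speedup at most an absolute constant.*

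Thus Proposition 1 cannot be obtained by a better analysis of this rule.

## 5. Near-Perfect Speedup on Wide Trees

When the branching factor is large, many moves can be censored at a single node. We limit the work spent beyond them to a small fraction of the work already known to be necessary. The setting is again synchronous.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $\Lambda=2(1+n\log_2b)$. For every $p$, there is a deterministic algorithm that evaluates every real-valued game tree in*
$$T\le(1+\varepsilon)\frac Wp+\left(\frac{4n\Lambda^3}{\varepsilon}\right)^{2n+1}$$
*rounds.*

For uniform trees with $\log b/\log(n+1)\to\infty$, take $\varepsilon=1/\log_2b$. The second term is then $W^{o(1)}$. Hence, for every fixed $\delta>0$, all $p\le W^{1-\delta}$ give speedup at least $(1-o(1))p$.

## 6. Related Work

**Parallel game-tree search.** Finkel and Fishburn (1982) obtain speedup of order $\sqrt p$ for tree splitting. Althöfer (1993) proves an average-case linear speedup, and Broder et al. (1991) study limits on speedup. The path-counting argument in Lemma 1 is Karp and Zhang's. Linear speedup for one Boolean test of fixed width is due to them and Harting. Theorem 2 needs a bound in terms of the leaves *still unobserved*, which we prove directly.

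**Sequential search.** The optimistic descent is that of SSS* (Stockman, 1979), in the threshold form of Plaat et al. (1996). The latter also discuss bisection with stored observations. Theorem 3 handles real values through the parametric search of Megiddo (1983).

**Censored feedback.** We take this term and the window parameters $m,\rho_m$ from Verma et al. (2022), who build on Vernade et al. (2020). Our selection rule resembles their censor-then-optimize rule. Related heuristics are the constant liar (Ginsbourger et al., 2010) and virtual loss (Chaslot et al., 2008). Liu et al. (2020) study the regret of parallel Monte Carlo tree search and give an upper bound for two-level trees.

## 7. Conclusion

Censoring the pending move and choosing optimistically gives linear speedup over alpha-beta on every uniform game tree with $n+1$ workers. Threshold tests extend linear speedup to polynomially many workers under the conditions of Proposition 2, and to far more on wide trees. For a superlinear number of workers, we leave open narrow, nearly best-ordered trees whose values have unbounded precision.

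---

# Appendix

## A. Proofs for Section 3

### A.1 Two counting lemmas

**Lemma 1.** *Let $G_1\supseteq G_2\supseteq\cdots$ be subtrees of the game tree with a common root. Let $\pi_t$ start at that root and always move to the first child in $G_t$. Suppose no $\pi_t$ is a proper prefix of another. Call a nonfinal node of $\pi_t$ a fork if it has at least two children in $G_t$. Then the paths with fewer than $q$ forks have at most $N_q$ distinct endpoints.*

*Proof.* At each nonfinal node of $\pi_t$, record its number of children in $G_t$ minus one. Pad the record with zeros to length $n$.

If $t<t'$ and the paths differ, they separate at some node. The child chosen at time $t'$ also lies in $G_t$, so it is to the right of the child chosen at time $t$. The latter is therefore absent from $G_{t'}$, and the records differ at this node. There are $N_q$ possible records with fewer than $q$ nonzero entries. ∎

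**Lemma 2.** *Suppose certain rounds are marked, and $k$ launched leaves are designated in each marked round. Both choices may depend on the instance and the past. If at most $M$ distinct leaves are ever designated, then the expected number of marked rounds is at most $M/(k\rho_m)$.*

*Proof.* Each marked round returns at least $k\rho_m$ designated leaves in conditional expectation. No leaf returns twice. Sum over the rounds. ∎

### A.2 Proof of Theorem 1

With $x$ ranging over the path from the root to $v$, including $v$, define
$$\alpha(v)=\max\{A(v),\max_xL(x)\},\qquad \beta(v)=\min\{B(v),\min_xU(x)\}.$$
Call $v$ *open* if $\alpha(v)<\beta(v)$. The open nodes form a rooted subtree that shrinks over time. Open leaves of the game tree are unobserved and belong to $S$. For a child $c$ of a MAX node $u$, we have $L(c)\le L(u)$, and so
$$\alpha(c)=\max\Big\{\alpha(u),\max_{c'\text{ left of }c}f(c')\Big\},\qquad \beta(c)=\min\{\beta(u),U(c)\}.\tag{1}$$

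**Lemma 3 (Censoring is safe).** *The main path of Censored-AB always moves to the first open child. If a node on this path has a second open child, the additional query at that node is launched and belongs to $S$.*

*Proof.* By symmetry, consider a MAX node $u$. Assume inductively that it is open and that the algorithm holds $(\alpha,\beta)=(\alpha(u),\beta(u))$. This is true at the root.

The child $c$ exists because $U(u)\ge\beta>\alpha$. Earlier children satisfy $f\le U\le\alpha$. By (1), they are not open, while $\alpha(c)=\alpha<\min\{\beta,U(c)\}=\beta(c)$. This proves the first claim and continues the induction.

Suppose $\tau>\alpha$. The additional descent starts at a node with $L(c')\le L(u)\le\alpha<\tau\le U(c')$. Each step is possible and preserves $L<\tau\le U$, so the descent ends at an unobserved leaf $\ell$. Left siblings passed below $c'$ have values less than $\tau$ under MAX and at least $\tau$ under MIN.

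Now let $c''$ be a second open child of $u$. It lies to the right of $c$, so (1) gives
$$\max\{\alpha,f(c)\}\le\alpha(c'')<\beta(c'')\le\tau .$$
Thus the query is launched and $f(c)<\tau$. Every other left sibling of $c'$ has $f\le U<\tau$. Since also $A(u)\le\alpha<\tau\le\beta\le B(u)$, we obtain $A(\ell)<\tau\le B(\ell)$. Hence $\ell\in S$. ∎

Apply Lemma 1 to the open trees and main paths. A round with at least $q$ forks launches at least $q+1$ distinct leaves of $S$. By Lemma 2, there are at most $W/((q+1)\rho_m)$ such rounds in expectation.

In every other round, designate the endpoint of the main path. At most $N_q$ distinct leaves are designated, so these rounds contribute at most $N_q/\rho_m$. ∎

### A.3 Proof of Theorem 2

**One test.** Condition on the history before a test of $\theta$. Let $G_t$ be the union of the root paths to the leaves of $S_\theta$ that are unobserved at the start of its round $t$. Let $s(v)$ count the leaves of $G_1$ below $v$.

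For $v\in G_t$, its children in $G_t$ are its incomplete children with no winning left sibling. They form an initial segment of its live children. Counts can therefore be computed within $G_t$.

For $0\le i\le w$, call $v$ *$i$-active* in round $t$ if $v\in G_t$ and its count is at most $w-i$. Call it *$i$-poor* if it is $i$-active but fewer than $q^i$ leaves of $G_t$ below it are launched. Let $Z_i(v)$ be $\rho_m$ times the expected number of rounds in which $v$ is $i$-poor. We claim that, for every $\lambda>1$,
$$Z_i(v)\le \frac{i\,n^ibN_q}{\lambda}\,s(v)+N_q\lambda^i .\tag{2}$$

The leftmost leaf of $G_t$ below an active node is always launched, so $Z_0=0$.

For $i\ge1$, call a node $x$ *heavy* if $s(x)\ge\lambda^i$. Leaves are not heavy. Let $\mathcal C$ be the set of children in $G_1$ of heavy nodes in the subtree of $v$. Summing over depths gives
$$|\mathcal C|\le nb\,s(v)/\lambda^i,\qquad\sum_{c\in\mathcal C}s(c)\le n\,s(v).\tag{3}$$

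In a round when $v$ is $i$-poor, follow first children in $G_t$ from $v$ to the first node that is not heavy. There are two cases.

- *The path has at least $q$ forks.* The second children of these forks are $(i-1)$-active, lie in $\mathcal C$, and have disjoint subtrees. One of them must be $(i-1)$-poor, since otherwise $q^i$ leaves would be launched.
- *The path has fewer than $q$ forks.* By Lemma 1, these rounds have at most $N_q$ distinct endpoints. Each endpoint has fewer than $\lambda^i$ leaves in $G_1$. Designate its leftmost leaf in $G_t$. By Lemma 2, the expected number of these rounds is at most $N_q\lambda^i/\rho_m$.

Therefore $Z_i(v)\le N_q\lambda^i+\sum_{c\in\mathcal C}Z_{i-1}(c)$. By induction and (3), the sum is at most $((i-1)n^i+n)\,bN_qs(v)/\lambda$. This proves (2).

Take $\lambda=wbN_q(nq)^w$ and write $s=s(\mathrm{root})$. By Lemma 2, the expected number of rounds in which the root is not $w$-poor is at most $s/(q^w\rho_m)$. Adding (2) and using $q\le n$, the expected duration of the test is at most
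$$\frac1{\rho_m}\left(\frac{2s}{q^w}+N_q^{w+1}(wbn^{2w})^w\right).$$

**All tests.** Each test observes all $s$ of the leaves counted above. These lie in $S$ and were previously unobserved. The values of $s$ therefore sum to at most $W$, which proves the running-time bound.

**Number of tests.** The integer bound is the usual one for doubling and bisection.

For real values, identify a strategy with the set of leaves consistent with it. Any MAX strategy and any MIN strategy share a leaf. If the root is high, choosing the first winning child at MAX nodes gives a MAX strategy contained in $S_\theta$ whose leaves are all high. The symmetric statement holds for MIN if the root is low.

Fix an optimal strategy for each player. In a uniform tree, their union has fewer than $2b^{\lceil n/2\rceil}$ leaves. An unsuccessful phase places $V$ in an open interval containing no value observed before the phase. At least one endpoint is finite and has been tested. By symmetry, suppose this is the upper endpoint $x$.

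The failed test "$\ge x$" leaves a fully observed MIN strategy with all values below $x$. It meets the fixed optimal MAX strategy in a leaf with value in $[V,x)$. That leaf must have been first observed in this phase. Hence there are at most $2b^{\lceil n/2\rceil}$ phases, each with $O(n\log b)$ tests. ∎

## B. Proofs for Section 4

### B.1 Proofs of Propositions 1 and 2

Let $0<\kappa\le1/2$, $q=\lceil\kappa n\rceil$ and $r=\log_2(e/\kappa)\ge2$. Since $b-1\le(b/2)^2\le(b/2)^r$, the standard binomial estimate gives
$$N_q\le\big((e/\kappa)(b-1)\big)^{\kappa n}\le b^{r\kappa n}\le W^{2\kappa\log_2(e/\kappa)}.\tag{4}$$
A round that uses $P$ workers can be simulated in $\lceil P/p\rceil$ rounds on $p$ workers. Also, $n\le2\log_2W$.

For Proposition 1, take $\kappa=1/12$ in Theorem 1. The exponent in (4) is below $0.84$, and $W^{0.84}=O(W/n)$.

For Proposition 2, note that $b\le W^{2/n}$. Thus $(wbn^{2w})^w=W^{o(1)}$ as $n\to\infty$, uniformly in $b$. In case 1, $J=O(W^{1/2})$. In case 2, $J\le W^{1/(1+2\varepsilon)+o(1)}$. By (4), a sufficiently small constant $\kappa$ makes the second term of Theorem 2 at most $W^{1-\delta}$ for some $\delta>0$. Hence $T=O(W/n^w)$ with at most $(n+1)^w$ workers. Simulation gives the result for every $p\le n^w$. ∎

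### B.2 Proof of Proposition 3

We place a large subtree in front of each additional worker. It becomes cheap only after the preceding move is finished.

**Construction.** The root is a *main* node. Each main node $x$ has an open interval $I(x)$ and a number $g(x)\in I(x)$. A *constant tree of $x$* has all its leaves equal to $g(x)$.

The first child of $x$ is called $z(x)$. If $x$ has height above $20$, its other children are main nodes $x_1,x_2$. At height $20$, they are constant trees of $x$. The children of $z(x)$ are a tree $Y(x)$ followed by two constant trees of $x$.

For $x$ of height above $20$, choose disjoint open subintervals of $I(x)$ such that, in increasing order of preference for the player at $x$,
$$K(x_1)\prec g(x)\prec K(x_2)\prec I(x_1)\prec I(x_2).\tag{5}$$

At the root, let $Y(x)$ be another constant tree. Otherwise its values lie in $K(x)$ and are *worst-ordered*: at every node, the children's leaf values occupy disjoint intervals that improve from left to right for the player to move. Then $f(z(x))=g(x)$ and $f(x)\in I(x)$.

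**Sequential cost.** A leaf of a nonconstant $Y(x)$ is *cheap* if, within $Y(x)$, the player who moves at $x$ always takes the first child. A leaf of a constant tree is cheap if at least one player always takes the first child within that tree.

Every leaf of $S$ is cheap. For example, if $x$ belongs to MIN, its preceding sibling puts $A$ above $K(x)$, by (5). A nonfirst MIN move in $Y(x)$ makes $B$ at most a value in $K(x)$. In a constant tree, nonfirst moves by both players give $A\ge g(x)\ge B$.

For a main node of height $k$, its $Y$ and its constant trees contain at most $8\cdot3^{k/2}$ cheap leaves. The number of cheap leaves below a main node of height $h$ is therefore at most
$$\sum_{k=0}^h2^{h-k}\cdot8\cdot3^{k/2}\le60\cdot2^h .\tag{6}$$
In particular, $W\le60\cdot2^n$.

**Parallel cost.** Call the leftmost unobserved leaf of the pruned tree the *base*. A main node is *waiting* if it is a right sibling of a node on the base's path. Every main node to the right of the base is waiting or lies below a waiting node. We show that evaluations and deletions preserve two properties:

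**(a)** No main node or node $z(x)$ is deleted, and every $z(x)$ keeps a constant child.

**(b)** Nothing is deleted below a waiting node $x$, and its observed leaves form a proper initial segment of the leaves of $Y(x)$.

Assume both have held so far. A finished $z(x)$ then has score $g(x)$, and a finished main node $x$ has score in $I(x)$.

*Property (a).* Let $x$ be an unfinished main node. By (b), finished siblings along its root path lie to the left. By (5), all of $I(x)$ lies strictly between $a(x)$ and $a'(x)$, so $x$ is not deleted.

Suppose by symmetry that $x$ belongs to MIN. While $z(x)$ is unfinished, any finished sibling of it is a constant tree. Thus $a(z(x))<g(x)\le a'(z(x))$. The same inequalities hold for its unfinished constant children, unless another constant child is already finished. This preserves (a).

*Property (b).* The preceding sibling of a waiting node $x$ is unfinished. By (5), all of $K(x)$ then also lies strictly between $a(x)$ and $a'(x)$. Each round evaluates at most one leaf below $x$, its leftmost unobserved one. Observing an initial segment of the worst-ordered tree $Y(x)$ causes no deletion. It remains to show that $Y(x)$ is not exhausted.

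At the start of each round, the base is cheap. Indeed, whenever its path takes a nonfirst child, that child has a finished sibling. This is because an earlier sibling is either finished or deleted, and a topmost deletion requires a finished sibling. The argument for the sequential cost now applies with $a,a'$ in place of $A,B$.

A main node of height $h$ waits only while the base lies below its parent. By (6), this lasts at most $120\cdot2^h$ rounds. For $h\ge20$, that is less than $3^{h-2}$, the number of leaves of $Y(x)$. This preserves (b).

Finally, let $x$ be a main node of height $20$. By (a), it cannot finish until a leaf in a constant child of $z(x)$ is observed. By (b), no such leaf is evaluated while the base is to the left of $x$. So some round starts with the base below $x$. There are $2^{n-20}$ such nodes, giving $T\ge2^{n-20}$ and $W/T\le60\cdot2^{20}$. ∎

## C. Proof of Theorem 3

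Set $\eta=\varepsilon/(4n)$ and $R=\Lambda^3/\eta$. A *batch* is a set of evaluations made simultaneously, with no limit on its size.

**Lemma 4.** *Fix a cut $\theta$, and let $s(v)$ count the initially unobserved leaves of $S_\theta(v)$. A node $v$ of height $h$ can be made complete using $e(v)\le(1+\eta)^hs(v)$ evaluations in at most $R^h$ batches. The procedure uses only whether observed leaves are high or low.*

*Proof.* The claim is immediate for leaves. At an internal node, the children's procedures act on disjoint leaves and can run in parallel. Each can be paused after any number of evaluations by splitting a batch. Any stretch of such a procedure takes at most $R^{h-1}$ batches.

Call the children up to the first winning one *needed*, or all children if none wins. Let $C=\sum_{c\text{ needed}}e(c)$. Then $C\le(1+\eta)^{h-1}s(v)$ and $C\le b^n$.

Run stages until all needed procedures have ended, which the algorithm can recognize. The *front* is the first child whose procedure has not ended at the start of the stage. Let $D\le C$ count the evaluations made so far in the front and the children before it.

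If $\eta D<\Lambda$, advance the front by one evaluation. Otherwise, let $K=2^k$ be the largest power of two with $K\le\eta D/\Lambda$, and do the following.

1. Advance the front by $K$ evaluations, or until it ends.
2. Censor the front, and let $P_{-1}$ list the children after it.
3. For $i=0,\dots,k$, let $P_i$ be the first $2K/2^i$ members $c$ of $P_{i-1}$ with $e(c)>2^{i-1}$, or all of them if there are fewer. Run each until it has ended or made at least $2^i$ evaluations in total.

For $i=0$, the condition on $e(c)$ is known from the outset. For $i\ge1$, it is known after the preceding step.

*Evaluations.* Let $K^*\le\eta C/\Lambda$ be the largest $K$ used. If none is used, no unneeded child is touched. Each $P_i$ is an initial segment of the children after the front with $e(c)>2^{i-1}$. Across all stages, its unneeded members therefore lie among the first $2K^*/2^i$ unneeded children with that property.

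An unneeded child makes at most $2^i$ evaluations, where $i$ is the largest index of a list that ever contains it. The total spent on unneeded children is thus at most
$$2K^*(1+\log_2K^*)\le\Lambda K^*\le\eta C .$$
Hence $e(v)\le(1+\eta)C$.

*Batches.* A nonfinal stage that uses $K$ increases $D$ by at least $K$. This is clear if the front is unchanged, or if the new front $y$ belongs to $P_k$. Otherwise, take the first $i$ with $y\notin P_i$. Since $y$ has not ended, $e(y)>2^{i-1}$. Thus $P_i$ has $2K/2^i$ members, all before $y$. They have all ended, and together contribute more than $K$ evaluations.

Every nonfinal stage of either kind therefore increases $D$ by at least $\max\{1,\eta D/(2\Lambda)\}$. Using $1+x\ge2^x$ on $[0,1]$, the number of stages is at most
$$2+(2\Lambda/\eta)\,n\log_2b\le\Lambda^2/\eta .$$
Each stage has at most $k+2\le\Lambda$ steps of at most $R^{h-1}$ batches. The total is at most $R^h$. ∎

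To find $V$, simulate Lemma 4 at the root for the unknown cut "$\ge V$", starting with no observations. Call this the master run. After each of its batches, locate $V$ among that batch's values by binary search. This takes at most $\Lambda$ ordinary tests, each performed with Lemma 4. The search either finds $V$ or tells the master which of its leaves are high. Stored values are reused, so no leaf is evaluated twice.

The value is found by the end of the master run. As in Appendix A.3, that run contains a MAX strategy whose leaves are all at least $V$, and their minimum must equal $V$.

Since $(1+\eta)^n-1\le\varepsilon/2$, the master requests at most $\varepsilon W/2$ leaves outside $S$. The values $s(\mathrm{root})$ of the ordinary tests sum to at most $W$, so these tests evaluate at most another $\varepsilon W/2$ leaves outside $S$.

Altogether there are at most $(1+\varepsilon)W$ evaluations, in at most $R^n(1+\Lambda R^n)\le R^{2n+1}$ batches. A batch of size $k$ takes at most $k/p+1$ rounds on $p$ workers. Summing over the batches proves the theorem. ∎
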